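# A Sharp Bound on the Loss in n Steps of Cover's Portfolio Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—Let $S_n$ be the random return of the $n$th portfolio produced by Cover's algorithm. Cover proved that $E\ln(S_{n+1}/S_n)\ge0$ and $E(S_{n+1}/S_n)\ge1$. We determine how far such comparisons extend. For every market and positive starting portfolio, $E(S_0/S_n)^{1/H_n}\le1$, where $H_n=1+1/2+\cdots+1/n$. For any larger exponent, the supremum over markets and starting portfolios is infinite. Correspondingly, if the algorithm is run with a distribution $F$ when the true one is $G$, then $n$ steps lower the expected log return by at most $H_nD(G\|F)$, and the constant $H_n$ is exact. We find the supremum and infimum of the expectation of every product of powers of the ratios $S_j/S_k$. With $m\ge2$ stocks fixed, the worst-case probability that some iterate loses a factor $t$ has order $t^{-1/(m-1)}$. With many stocks, a loss of $(\frac12-o(1))(\ln n)D(G\|F)$ occurs even when all log returns agree to within $2/\ln n$, and the coefficient $\frac12$ is exact for such markets.

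## I. Introduction

Let $X=(X_1,\dots,X_m)\ge0$ be a vector of stock returns with distribution $F$. Assume that $X\ne0$ almost surely and that no component vanishes almost surely. A portfolio is a probability vector $b$, and its expected log return is $W(b)=E\ln b^\top X$. Cover [1] gave the following method for finding a maximizer $b^*$.

*The Algorithm:* Starting from $b^0>0$, put

$$S_n=(b^n)^\top X,\qquad \alpha_i^n=E(X_i/S_n),\qquad b_i^{n+1}=b_i^n\alpha_i^n. \tag{1.1}$$

Thus $b^{n+1}=E\pi^n$, where $\pi_i^n=b_i^nX_i/S_n$ is the share of wealth in stock $i$ at the end of the period. We call the pair $(F,b^0)$ a *market*. Suprema over markets allow any finite number of stocks unless we say otherwise. Every $b^n$ is positive, so each $\ln(S_j/S_k)$ is a bounded random variable. The symbols $E$ and $P$ without subscripts refer to $F$.

The same recursion is Blahut's rate-distortion algorithm [2] and the EM algorithm for mixture weights and emission tomography [3]. Its progress in $W$ is well understood through the work of Csiszár and Tusnády [4], Iusem [5], Zhao [6], and Chu and Li [7]. From the uniform start, $W(b^*)-W(b^n)\le(\ln m)/(n+1)$.

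The case for $b^*$ rests on more than its value of $W$. Its return $S^*$ satisfies $E(S/S^*)\le1$ for every other portfolio return $S$. Hence $P(S\ge tS^*)\le1/t$, as observed by Bell and Cover [8]. Also, if the true distribution is $G$ rather than $F$, then using $b^*$ costs at most the Kullback–Leibler number $D(G\|F)$ in expected log return, as shown by Barron and Cover [9].

One step of the algorithm has the same advantage over its starting point. Indeed $S_1/S_0=\sum_i\pi_i^0\alpha_i^0$, so Jensen's inequality gives

$$E(S_0/S_1)\le E\sum_i\pi_i^0/\alpha_i^0=1. \tag{1.2}$$

This implies the "monotonicity of ratio" $E(S_1/S_0)\ge1$ of [1, Theorem 2]. Since $E(S_0/S_n)\le1$ holds both for $n=1$ and in the limit, one might expect it for all $n$. But the relation $E(S/S')\le1$ is not transitive [10], and chaining (1.2) by Hölder's inequality gives only $E(S_0/S_n)^{1/n}\le1$.

*Example:* Let $X$ be $(2,1,0)$ or $(0,1,10^4)$ with equal probability, so that the second stock is cash. Take $b^0\propto(1,10^{-2},10^{-8})$. Then

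$$b^1\approx(0.498,\,0.498,\,0.005),\qquad b^2\approx(0.333,\,0.172,\,0.495).$$

On the first outcome, $S_0,S_1,S_2$ are about $1.990$, $1.493$, $0.838$. Thus $E(S_0/S_2)>1.18$. The second outcome draws capital into cash, the first outcome comes to depend on that cash, and the second then moves on to the third stock.

We shall prove that every market satisfies

$$E(S_0/S_n)^{1/H_n}\le1,\qquad E_G\ln(S_0/S_n)\le H_nD(G\|F), \tag{1.3}$$

and that $H_n$ cannot be reduced for any $n$. In fact, as $n\to\infty$,

$$\sup_{\text{markets}}P(S_0\ge tS_n)=(1-o(1))\,t^{-1/H_n},\quad\text{uniformly in }t\ge1. \tag{1.4}$$

So an investor who stops the algorithm early can, with probability near one, receive an arbitrarily small fraction of what the starting portfolio would have paid. Neither the first iterate nor the limit can behave in this way. The extremal markets depend on $n$ and $t$ and have two outcomes.

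Section IV also shows that an explicit polytope describes all upper bounds on joint moments of the ratios. Sections V and VI treat a fixed number of stocks and stocks with nearly equal returns.

Two ingredients come from earlier work. Inequality (2.5) is a change-of-measure form of the basic estimate in [4]–[6]. Resmerita, Engl, and Iusem [11] use a perturbed estimate of this kind for EM with noisy data. The passage from averages to the last iterate in (2.6) is the device of Shamir and Zhang [12] for subgradient methods, where the resulting logarithm is known to be necessary [13], [14]. Those lower bounds concern nonsmooth objectives whose values can move the wrong way. Here $W(b^n)$ never decreases, and different constructions are needed. We know of no earlier form of (1.3) or (1.4).

## II. Monotonicity Over n Steps

Throughout, $G$ is a distribution with $D(G\|F)<\infty$. For bounded $Z$ we have the Gibbs variational formula

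$$\ln Ee^Z=\max_G\{E_GZ-D(G\|F)\}. \tag{2.1}$$

Hence, for $K>0$, the inequality $E(S_0/S_n)^{1/K}\le1$ holds if and only if $E_G\ln(S_0/S_n)\le KD(G\|F)$ for all $G$. Write $w_k=E_G\ln(S_k/S_0)$.

*Lemma 1:* For $0\le j<k$,

$$w_j-\frac{w_{j+1}+\cdots+w_k}{k-j}\le D(G\|F). \tag{2.2}$$

*Proof:* When $X_i>0$ we have $\pi_i^j/\pi_i^k=(b_i^j/b_i^k)(S_k/S_j)$. Taking logarithms and averaging with weights $\pi_i^j$ gives

$$\ln\frac{S_k}{S_j}=D(\pi^j\|\pi^k)+\sum_{l=j}^{k-1}\sum_i\pi_i^j\ln\alpha_i^l. \tag{2.3}$$

Next let $a>0$ be any portfolio. Put $S=a^\top X$, $\pi_i=a_iX_i/S$, $c_i=E_G\pi_i$, and $g=dG/dF$. Then

$$a_i\alpha_i^l=E\Big(\pi_i\frac S{S_l}\Big)\ge E_G\Big(\pi_i\frac S{gS_l}\Big). \tag{2.4}$$

For $c_i>0$, Jensen's inequality under the probability measure $\pi_i\,dG/c_i$ yields

$$c_i\ln\frac{a_i\alpha_i^l}{c_i}\ge E_G\Big(\pi_i\ln\frac S{gS_l}\Big).$$

If $c_i=0$, then $\pi_i=0$ almost surely under $G$. Summing over $i$ and using $D(c\|a)\ge0$, we obtain

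$$\sum_ic_i\ln\alpha_i^l\ge E_G\ln(S/S_l)-D(G\|F). \tag{2.5}$$

Set $a=b^j$ and take the $G$-expectation of (2.3). The result is

$$w_k-w_j\ge\sum_{l=j}^{k-1}\big(w_j-w_l-D(G\|F)\big),$$

which rearranges to (2.2). □

*Theorem 1 (Harmonic Bound):* Both inequalities in (1.3) hold for every market, every $G$, and every $n\ge1$.

*Proof:* For real numbers $z_0,\dots,z_n$, let $\bar z_j$ be the mean of $z_j,\dots,z_n$. Then $\bar z_{j+1}-\bar z_j=(\bar z_{j+1}-z_j)/(n-j+1)$. Summing over $1\le j<n$ and adding $\bar z_1-z_0$ gives

$$z_n-z_0=\sum_{j=0}^{n-1}\omega_j(\bar z_{j+1}-z_j),\qquad \omega_0=1,\quad\omega_j=\frac1{n-j+1}\quad(j\ge1). \tag{2.6}$$

The weights sum to $H_n$. With $z_k=w_k$, Lemma 1 bounds each parenthesis below by $-D(G\|F)$. This proves the second inequality, and (2.1) gives the first. □

*Corollary:* If $b^0$ is uniform, then for every portfolio $a>0$,

$$E_G\ln\frac{a^\top X}{S_n}\le\frac{\ln m}{n+1}+H_{n+1}D(G\|F).$$

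*Proof:* Average (2.5) over $0\le l\le n$ and use $\prod_l\alpha_i^l=b_i^{n+1}/b_i^0\le m$. This gives $E_G\ln(S/S_0)-\bar w_0\le(\ln m)/(n+1)+D(G\|F)$. Summing the differences $\bar w_{j+1}-\bar w_j$ over $0\le j<n$ gives $\bar w_0-w_n\le(H_{n+1}-1)D(G\|F)$. Add the two bounds. □

*Remark:* Averaging removes the factor $H_n$. By (2.1) and (2.2), $E[S_0/(S_1\cdots S_n)^{1/n}]\le1$. The return $\bar S$ of the portfolio $(b^1+\cdots+b^n)/n$ is at least this geometric mean, so $E(S_0/\bar S)\le1$.

## III. Preliminary Lemmas

If $G$ is concentrated on an outcome of probability $p$, then (2.2) says that on this outcome

$$S_{j+1}\cdots S_k\ge(pS_j)^{k-j}.$$

We now show that, up to factors that stay bounded as $p\to0$, the returns on one outcome obey no other restriction. The idea is that a second outcome can deliver its share of the capital to a prescribed stock at each step. A *run* of a sequence means a maximal block of equal consecutive terms.

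*Lemma 2:* Let $0<p<1$, and let $y_0,\dots,y_n$ be a positive sequence with $m$ runs. There are $m$-stock markets, indexed by $M>1$, with two outcomes $A$ and $A^c$ and $P(A)=p$, such that on $A$ each $S_k$, $k\le n$, has a limit $\sigma_k$ as $M\to\infty$. These limits satisfy $\sigma_0=y_0$ and

$$\rho\le\frac{\sigma_k}{y_k}\le\sum_{j=0}^k\frac{(py_j/\rho)^{k-j}}{y_{j+1}\cdots y_k}, \tag{3.1}$$

with $\rho=1-p$. If the sequence is nonincreasing, (3.1) also holds with $\rho=1$.

*Proof:* Number the runs and the stocks by $i=0,\dots,m-1$. Let run $i$ begin at time $\tau_i$, and let $i(k)$ be the run containing $k$. Define

$$u_i(k)=\sum_{l=1}^i\big(2(\tau_l-k)-1\big)^+.$$

This vanishes exactly when $i\le i(k)$. The market is

$$X_i=y_{\tau_i}\ \text{on }A,\qquad X_i=M^{2i}\ \text{on }A^c,\qquad b_i^0\propto M^{-u_i(0)}.$$

We claim that $b_i^k\asymp M^{-u_i(k)}$ for $k\le n$, where $\asymp$ means that the ratio lies between positive constants independent of $M$. This is true for $k=0$. Suppose it holds for some $k<n$.

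On $A^c$ the holding in stock $i$ has order $M^{2i-u_i(k)}$. In passing from $i-1$ to $i$, the exponent rises by at least $1$ if $\tau_i\le k+1$. Otherwise it falls by $2(\tau_i-k-1)-1\ge1$. Hence, on $A^c$, the vector $\pi^k$ tends to the unit vector at $i(k+1)$, and

$$\pi_i^k\asymp M^{-u_i(k+1)},\qquad i\ge i(k+1).$$

On $A$ we have $\pi_i^k\asymp b_i^k$. This has order $1$ when $i<i(k+1)$, and is $O(M^{-u_i(k+1)})$ for every $i$. Since $b^{k+1}=E\pi^k$, the claim follows.

The same description of $\pi^k$ shows by induction that $b^k$ converges to a portfolio $\beta^k$. Here $\beta^0$ is the unit vector at $0$, and

$$\beta_i^{k+1}=\beta_i^k\frac{py_{\tau_i}}{\sigma_k}+(1-p)\mathbf 1\{i=i(k+1)\},\qquad\sigma_k=\sum_i\beta_i^ky_{\tau_i}. \tag{3.2}$$

In particular $\sigma_0=y_0$ and $\sigma_k\ge(1-p)y_k$. Moreover, $\sigma_k$ is a convex combination of $y_0,\dots,y_k$, so $\sigma_k\ge y_k$ in the nonincreasing case. Unrolling (3.2) gives

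$$\sigma_k=\sum_{j=0}^kq_jy_j\prod_{l=j}^{k-1}\frac{py_j}{\sigma_l},\qquad q_0=1,\quad q_j=1-p\quad(j\ge1).$$

Substituting $q_j\le1$ and $\sigma_l\ge\rho y_l$ proves the upper bound. □

*Lemma 3:* Let $0=h_0\le h_1\le\cdots\le h_n=h$ have $m\ge2$ runs, and suppose that

$$\frac{h_{j+1}+\cdots+h_n}{n-j}-h_j\le1,\qquad0\le j<n. \tag{3.3}$$

For every $t\ge1$ there is an $m$-stock market with two outcomes in which $S_0>tS_n$ on an outcome of probability

$$p=\big(e(h+1)t\big)^{-1/h}.$$

*Proof:* Put $r=pe^{1/h}=((h+1)t)^{-1/h}<1$ and $y_j=r^{h_j}$. This sequence is nonincreasing, and (3.3) gives $y_{j+1}\cdots y_n\ge(ry_j)^{n-j}$. By Lemma 2, $\sigma_0=1$ and

$$\sigma_n\le r^h\sum_{j=0}^n(p/r)^{n-j}\le\frac{r^h}{1-e^{-1/h}}<(h+1)r^h=\frac1t.$$

Now take $M$ sufficiently large. □

## IV. Sharpness of the Bound

*Theorem 2 (Sharpness):* For all $n\ge1$ and $t\ge1$,

$$\big(e(H_n+1)\big)^{-1/H_n}\,t^{-1/H_n}\le\sup_{\text{markets}}P(S_0\ge tS_n)\le t^{-1/H_n}. \tag{4.1}$$

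Furthermore, $\sup E(S_0/S_n)^\gamma=\infty$ for every $\gamma>1/H_n$, and

$$\sup_{\text{markets},\ G\ne F}\frac{E_G\ln(S_0/S_n)}{D(G\|F)}=H_n. \tag{4.2}$$

Markets with $n+1$ stocks and two outcomes suffice for all the lower bounds.

*Proof:* The upper bounds follow from Theorem 1 and Markov's inequality. For the lower bounds, take

$$h_j=H_n-H_{n-j},\qquad H_0=0. \tag{4.3}$$

Since $H_0+\cdots+H_{L-1}=L(H_L-1)$, condition (3.3) holds with equality. Lemma 3 gives (4.1). Multiplying the lower bound by $t^\gamma$ and letting $t\to\infty$ gives the assertion about moments.

Finally, let $G$ be concentrated on the outcome supplied by Lemma 3. Then $E_G\ln(S_0/S_n)>\ln t$, while

$$D(G\|F)=\frac{\ln t+\ln(e(H_n+1))}{H_n}.$$

Letting $t\to\infty$ proves (4.2). □

The first factor in (4.1) tends to one, which proves (1.4). For instance, for each $a>0$ the worst-case probability that $S_n\le n^{-a}S_0$ tends to $e^{-a}$.

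We next settle all joint moments of the ratios. Let $e_0,\dots,e_n$ be the unit vectors of $R^{n+1}$, and let $\Lambda_n$ be the convex hull of $0$ and the vectors

$$v^{jk}=e_j-\frac{e_{j+1}+\cdots+e_k}{k-j},\qquad0\le j<k\le n.$$

*Theorem 3 (All Ratio Moments):* Let $\lambda_0,\dots,\lambda_n$ be real numbers with sum zero. Then

$$\sup_{\text{markets}}E\prod_{k=0}^nS_k^{\lambda_k}=\begin{cases}1,&\lambda\in\Lambda_n,\\ \infty,&\text{otherwise,}\end{cases} \tag{4.4}$$

$$\inf_{\text{markets}}E\prod_{k=0}^nS_k^{\lambda_k}=\begin{cases}1,&\lambda_k+\cdots+\lambda_n\ge0\text{ for all }k,\\ 0,&\text{otherwise.}\end{cases} \tag{4.5}$$

*Proof:* The expectation equals $1$ when all stocks are identical. If $\lambda\in\Lambda_n$, then Lemma 1 gives $\sum_k\lambda_kw_k\le D(G\|F)$ for every $G$. By (2.1), the expectation is then at most $1$.

Suppose $\lambda\notin\Lambda_n$. The set $\Lambda_n$ is compact and convex and contains $0$. Separation and rescaling therefore give a vector $s$ with

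$$s^\top v^{jk}\le1<s^\top\lambda\quad\text{for all }j<k.$$

Apply Lemma 2 with $p\le1/2$ and $y_k=p^{-s_k}$. We have

$$\frac{(py_j)^{k-j}}{y_{j+1}\cdots y_k}=p^{(k-j)(1-s^\top v^{jk})}\le1,$$

so (3.1) yields $1/2\le\sigma_k/y_k\le2^{n+1}$. The supremum is therefore at least

$$p\prod_k\sigma_k^{\lambda_k}\ge2^{-(n+1)\|\lambda\|_1}\,p^{\,1-s^\top\lambda}.$$

This tends to infinity as $p\to0$, proving (4.4).

For (4.5), put $\mu_k=\lambda_k+\cdots+\lambda_n$. The product equals $\prod_{k\ge1}(S_k/S_{k-1})^{\mu_k}$. If every $\mu_k\ge0$, its logarithm has nonnegative mean by Lemma 1 with $G=F$, and Jensen's inequality applies. If some $\mu_k<0$, take the constant vector $X=(1,M)$ and $b^0\propto(1,M^{-k})$. Then

$$S_l=\frac{1+M^{l+1-k}}{1+M^{l-k}},$$

which has order $1$ for $l<k$ and order $M$ for $l\ge k$. The product has order $M^{\mu_k}$, which tends to $0$. □

Thus every universal lower bound of this form, including Cover's Theorem 2, follows from the monotonicity of $W$. Every universal upper bound follows from Lemma 1.

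*Remark (Uniform Start):* The suprema and infima in Theorems 2 and 3 are unchanged if $b^0$ must be uniform. By continuity we may take $b^0$ rational. Replacing each stock by a number of copies proportional to $b_i^0$ then leaves all returns unchanged.

This requires many stocks. However, with a uniform start, $n+2$ stocks and three outcomes already make $H_n$ the best constant for the $n$ steps from $b^2$ to $b^{n+2}$. To see this, take the market of Theorem 2 with the term $y_0$ repeated once. By (3.2), this delays the limiting trajectory by one step. Call the iterates of this market $a^k$. Add one stock, and let the return vector be $(0,X)$ with probability $\epsilon^3$ and $(1,\epsilon^2a^0)$ otherwise.

As $\epsilon\to0$, the uniform start gives the original stocks the weights $\epsilon^2(a^0+o(1))$ at time $1$. At each later step the new outcome contributes $O(\epsilon^4)$ to these weights, so at time $k+1\ge2$ they are $\epsilon^3(a^k+o(1))$. On the new outcome, $S_k=1-\epsilon^3+o(\epsilon^3)$ for each $k\ge2$. Now replace $F$ by $G$ within the rare branch. Both the divergence and, to first order, the loss are $\epsilon^3$ times their former values.

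## V. A Fixed Number of Stocks

With $m$ fixed, the tail exponent cannot deteriorate indefinitely. This holds even if the iterate is chosen after the outcome is seen.

*Theorem 4 (Maximal Inequality):* For $m\ge2$ and $t\ge1$,

$$(em)^{-1/(m-1)}\,t^{-1/(m-1)}\le\sup P\Big(\sup_n\frac{S_0}{S_n}>t\Big)\le m2^{m+1}\,t^{-1/(m-1)}, \tag{5.1}$$

where the outer supremum is over all $m$-stock distributions and all $b^0>0$.

*Proof:* For the upper bound, put $r=t^{-1/(m-1)}$. We may assume $r\le1/2$. Let $Y_i=X_i/S_0$, and let $B$ be the event in (5.1).

On $B$, the largest $Y_i$ is at least $1$ and the smallest is below $r^{m-1}$. The other $m-2$ values must miss one of the $m-1$ intervals $(r^{l+1},r^l)$, $0\le l\le m-2$. Thus $B$ is covered by the events

$$A_{I,l}=\{Y_i\ge r^l\text{ for }i\in I,\quad Y_i\le r^{l+1}\text{ for }i\notin I\},$$

of which there are at most $(m-1)2^m$. It suffices to show that such an event $A$ is disjoint from $B$ whenever $P(A)\ge2r$.

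On $A$ we have $\sum_{i\in I}\pi_i^0\ge1-r\ge1/2$. Suppose $\sum_{i\in I}\pi_i^k\ge1/2$ on $A$. Then $\sum_{i\in I}b_i^{k+1}\ge P(A)/2\ge r$, and so on $A$,

$$\sum_{i\in I}b_i^{k+1}Y_i\ge r^{l+1}\ge\sum_{i\notin I}b_i^{k+1}Y_i.$$

This gives the same hypothesis at time $k+1$. It also gives $S_{k+1}/S_0\ge r^{l+1}\ge1/t$. By induction, $A$ and $B$ are disjoint.

For the lower bound, take integers $K\ge2$ and $n\ge K^{m-2}$, and set

$$h_j=(1-1/K)\cdot\#\{a\in\{0,\dots,m-2\}:K^a>n-j\}.$$

This sequence has $m$ runs and rises from $0$ to $h=(m-1)(1-1/K)$. The left side of (3.3) equals

$$\frac{1-1/K}{n-j}\sum_{0\le a\le m-2,\ K^a\le n-j}K^a\le1.$$

Apply Lemma 3 and let $K\to\infty$. □

*Remark:* Taking $K=2$ and arguing as for (4.2) shows that $\lfloor\log_2n\rfloor+2$ stocks already force the constant in (1.3) to be at least $\frac12\log_2n$.

## VI. Markets of Small Spread

The markets of Lemma 2 have enormous returns. We now show that excluding them saves only a factor of two. Say that a market has *spread at most* $\delta$ if $X_i\le e^\delta X_j$ almost surely for all $i,j$. Let $K_n(\delta)$ be the supremum in (4.2) over such markets, and put

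$$H_n'=1+\frac13+\cdots+\frac1{2n-1}=\frac12\ln n+O(1).$$

*Theorem 5 (Small Spread):* For $0<\delta\le1$ and $n\ge1$,

$$K_n(\delta)\le e^{5\delta}H_n'.$$

As $n\to\infty$,

$$K_n(2/\ln n)\ge\Big(\frac12-o(1)\Big)\ln n,$$

and markets with $n+1$ stocks and two equally likely outcomes suffice. Consequently $K_n(\delta_n)\sim\frac12\ln n$ whenever $2/\ln n\le\delta_n\to0$.

*Proof:* There are two parts:

1) retaining the second-order terms discarded in Lemma 1, and
2) obtaining a harmonic trajectory from a fixed point theorem.

*Part 1:* If $|Z|\le\delta$, then under any probability measure

$$\tfrac12e^{-2\delta}\operatorname{Var}Z\le\ln Ee^{-Z}+EZ\le\tfrac12e^{2\delta}\operatorname{Var}Z. \tag{6.1}$$

Indeed, for $0\le s\le1$, the second derivative of $\ln Ee^{-sZ}$ is the variance of $Z$ under a density lying between $e^{-2\delta}$ and $e^{2\delta}$.

Put $z_l=\ln(S_l/S_0)$ and $w_l=Ez_l$, and note that $|z_l-z_j|\le\delta$. Fix $j<n$, let $c=b^{j+1}$, and let $E_i$ denote expectation under $\pi_i^j\,dF/c_i$. The equality in (2.4) reads

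$$\ln\alpha_i^l=\ln(c_i/b_i^j)+\ln E_ie^{-(z_l-z_j)}.$$

Since $\pi_i^j\ge e^{-\delta}b_i^j$, we have $c_i\operatorname{Var}_iZ\ge e^{-\delta}b_i^j\operatorname{Var}Z$. Thus (6.1) gives

$$\sum_ic_i\ln\alpha_i^l\ge w_j-w_l+\tfrac12e^{-3\delta}\operatorname{Var}(z_l-z_j). \tag{6.2}$$

We also need the first term of (2.3). With $X_{\max}=\max_iX_i$, we have $X_{\max}/S_k=\sum_i\pi_i^kX_{\max}/X_i$, an average of numbers in $[1,e]$. Hence $|z_n-z_j|\le\frac{e-1}2\|\pi^j-\pi^n\|_1$. Pinsker's inequality now gives $D(\pi^j\|\pi^n)\ge\frac12(z_n-z_j)^2$. Substituting this and (6.2) into the expectation of (2.3), we find

$$\bar w_{j+1}-w_j\ge\frac{e^{-3\delta}}{2(n-j)}\sum_{l=j+1}^n\operatorname{Var}(z_l-z_j). \tag{6.3}$$

For real numbers $x_0,\dots,x_n$, put $d_j=\bar x_{j+1}-x_j$. Adjoining $x_l$ to $x_{l+1},\dots,x_n$ increases the sum of squared deviations from the mean by $(1-\omega_l)d_l^2$, for $l\ge1$. Therefore

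$$\sum_{l>j}(x_l-x_j)^2=(n-j)d_j^2+\sum_{l=j+1}^{n-1}(1-\omega_l)d_l^2.$$

Also $\sum_{j<l}\omega_j/(n-j)=\omega_l$ for $1\le l<n$, by telescoping. It follows that

$$\sum_{j=0}^{n-1}\frac{\omega_j}{n-j}\sum_{l>j}(x_l-x_j)^2=\sum_{l=0}^{n-1}\omega_l(2-\omega_l)d_l^2\ge\frac{(x_n-x_0)^2}{H_n'}. \tag{6.4}$$

The last step is the Cauchy–Schwarz inequality applied to (2.6), since $\sum_l\omega_l/(2-\omega_l)=H_n'$.

Apply (6.4) to $x_l=z_l-w_l$ and take expectations. Together with (2.6) and (6.3), this gives

$$Ez_n\ge\frac{e^{-3\delta}}{2H_n'}\operatorname{Var}z_n.$$

For $\gamma=e^{-5\delta}/H_n'\le1$, the upper bound in (6.1) now yields

$$\ln Ee^{-\gamma z_n}\le-\gamma Ez_n+\tfrac12e^{2\delta}\gamma^2\operatorname{Var}z_n\le0.$$

By (2.1), $K_n(\delta)\le1/\gamma$.

*Part 2:* Let $n$ be large. Put

$$\ell=\ln n,\qquad N=n+\lceil\ell^9\rceil,\qquad\eta=\ell^{-3},\qquad\kappa=\ell^{-2}+2\eta,$$

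$$\theta_i=\ell^{-2}(H_N-H_{N-i}),\qquad i=0,\dots,n.$$

Then $\theta_0=0$ and $\theta_n\sim1/\ell$, and the increments $\Delta_i=\theta_i-\theta_{i-1}$ lie in $(0,\ell^{-11}]$. The sequence (4.3), with $N$ in place of $n$, is increasing and satisfies (3.3). Dropping its largest terms from an average lowers the average, so

$$\frac{\theta_{j+1}+\cdots+\theta_k}{k-j}-\theta_j\le\ell^{-2},\qquad0\le j<k\le n. \tag{6.5}$$

Let $\xi=\pm1$ with equal probability, and define

$$X_i=e^{(\kappa+\xi)\theta_i},\qquad i=0,\dots,n.$$

The spread is at most $(1+\kappa)\theta_n\le2/\ell$. For a portfolio $b$ with returns $S_+,S_-$ on the two outcomes, put $\Phi(b)=\frac12\ln(S_+/S_-)$. Then

$$E(X_i/b^\top X)=(S_+S_-)^{-1/2}\,e^{\kappa\theta_i}\cosh(\theta_i-\Phi(b)). \tag{6.6}$$

We seek a trajectory with $\Phi(b^k)$ close to $\theta_k$. Let $C$ be the cube of vectors $(\phi_0,\dots,\phi_n)$ with $|\phi_k-\theta_k|\le\eta$. For $\phi\in C$, put

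$$g_{il}=\int_{\theta_{i-1}}^{\theta_i}\big(\kappa+\tanh(x-\phi_l)\big)\,dx,$$

and define positive portfolios $b^0,\dots,b^n$ by

$$\ln\frac{b_i^k}{b_{i-1}^k}=\sum_{l=0}^{k-1}g_{il}-\sum_{l=0}^{i-1}g_{il},\qquad i=1,\dots,n. \tag{6.7}$$

If $\Phi(b^k)=\phi_k$ for all $k$, then (6.6) gives $g_{ik}=\ln(\alpha_i^k/\alpha_{i-1}^k)$. In that case these portfolios are the iterates of (1.1). By Brouwer's theorem, it suffices to show that the continuous map $\phi\mapsto(\Phi(b^k))_k$ sends $C$ into itself.

We use the fact that $\tanh x\ge-a$ whenever $x\ge-a$ and $a\ge0$. For $l<i$ it gives $g_{il}\ge(\kappa-\eta)\Delta_i\ge\eta\Delta_i$. For $l\ge i$ it gives

$$g_{il}\ge\big(\kappa-\eta-(\theta_l-\theta_{i-1})\big)\Delta_i.$$

Using (6.5) and (6.7), we conclude that

$$\ln\frac{b_i^k}{b_{i-1}^k}\ \begin{cases}\ \ge\eta(k-i)\Delta_i,&i\le k,\\ \ \le-\eta(i-k)\Delta_i,&i>k.\end{cases} \tag{6.8}$$

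Suppose $|\theta_i-\theta_k|>\eta/2$. Among the increments $\Delta_j$ between $\theta_i$ and $\theta_k$, those with $|j-k|\le\ell^8/8$ total at most $(\ell^8/8+1)\ell^{-11}\le\eta/4$. The others total at least $\eta/4$. Summing (6.8) gives

$$\ln(b_i^k/b_k^k)\le-\eta\cdot\frac{\ell^8}8\cdot\frac\eta4=-\frac{\ell^2}{32}.$$

Hence the stocks with $|\theta_i-\theta_k|>\eta/2$ have total weight at most $(n+1)e^{-\ell^2/32}=o(\eta^2)$ in $b^k$, uniformly in $k$ and $\phi$.

Now $e^{2\Phi(b^k)}$ is the average of the numbers $e^{2\theta_i}$ with weights proportional to $b_i^ke^{(\kappa-1)\theta_i}$, and all $\theta_i$ lie in $[0,1]$. Therefore

$$|\Phi(b^k)-\theta_k|\le\eta/2+o(\eta^2)\le\eta.$$

So a fixed point exists. Along its trajectory, $\ln S_k=W(b^k)+\xi\phi_k$, and

$$e^{2W(b^k)}=\sum_{i,j}b_i^kb_j^k\,e^{\kappa(\theta_i+\theta_j)}\cosh(\theta_i-\theta_j).$$

This shows that $W(b^0)\ge0$. With the concentration just proved, it also shows that $W(b^n)\le\kappa\theta_n+O(\eta^2)$.

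Finally, choose $G$ so that $E_G\xi=-2\kappa$. Then $D(G\|F)\sim2\kappa^2\sim2\ell^{-4}$, whereas

$$\begin{aligned}E_G\ln(S_0/S_n)&=W(b^0)-W(b^n)+2\kappa(\phi_n-\phi_0)\\&\ge\kappa\theta_n-4\kappa\eta-O(\eta^2)=(1-o(1))\ell^{-3}.\end{aligned}$$

The ratio is at least $(\frac12-o(1))\ell$. □

## Conclusion

Under a wrong distribution, the first iterate, the average of $b^1,\dots,b^n$, and the limit of Cover's algorithm each lose at most $D(G\|F)$ against the starting portfolio. For the $n$th iterate the best universal bound is exactly $H_nD(G\|F)$. Half of this loss persists, asymptotically, in markets of spread $2/\ln n$. The inequalities of Lemma 1 account for every universal bound on a joint moment of the ratios of returns.

For a fixed number of stocks, Theorem 4 identifies the tail exponent uniformly in time. It does not decide whether the supremum in (4.2), restricted to $m$ stocks, stays bounded as $n\to\infty$, and we leave that question open.

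## References

[1] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory*, vol. IT-30, no. 2, pp. 369–373, 1984.

[2] R. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. IT-18, no. 4, pp. 460–473, 1972.

[3] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imaging*, vol. 1, pp. 113–122, 1982.

[4] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statist. Decisions*, Suppl. 1, pp. 205–237, 1984.

[5] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Braz. J. Probab. Statist.*, vol. 6, pp. 57–67, 1992.

[6] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601.

[7] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335, 2026.

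[8] R. Bell and T. M. Cover, "Competitive optimality of logarithmic investment," *Math. Oper. Res.*, vol. 5, no. 2, pp. 161–166, 1980.

[9] A. R. Barron and T. M. Cover, "A bound on the financial value of information," *IEEE Trans. Inform. Theory*, vol. 34, no. 5, pp. 1097–1100, 1988.

[10] C. Kardaras, "Numéraire-invariant preferences in financial modeling," *Ann. Appl. Probab.*, vol. 20, no. 5, pp. 1697–1728, 2010.

[11] E. Resmerita, H. W. Engl, and A. N. Iusem, "The expectation-maximization algorithm for ill-posed integral equations: A convergence analysis," *Inverse Problems*, vol. 23, pp. 2575–2588, 2007.

[12] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. Int. Conf. Machine Learning*, 2013.

[13] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Proc. Conf. Learning Theory*, 2019.

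[14] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.
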